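# StacKAT Without Induction: An Exponential Lower Bound on Equational Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** StacKAT extends NetKAT with a stack. Its push-pop fragment has a complete axiomatization that uses the induction rules of Kleene algebra. We show that these rules cannot be traded for finitely many equations in the language of StacKAT, even if every identity of regular expressions is granted. With at least two stack values, this remains true when Boffa's rule is also granted: the axioms must contain a loop for every irreducible sofic shift other than the full shift. For fixed header fields and a fixed set $V$ of at least two values, the smallest set of axioms proving $\mathsf{push}(u)^*\mathsf{pop}(u)^*=\mathsf{push}(u)^*+\mathsf{pop}(u)^*$ for all words $u$ of length $n$ has size $\Theta(|V|^n)$. Conversely, the analogous equations for all regular prefix codes, together with the regular identities and Boffa's rule, can replace induction in the known completeness theorems.

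## 1 Introduction

StacKAT [1] extends dup-free NetKAT [2] to networks whose packets carry a stack. Its programs are generated by
$$e ::= 0 \mid 1 \mid e_1+e_2 \mid e_1\cdot e_2 \mid e^* \mid f=v \mid f\leftarrow v \mid \mathsf{push}(v) \mid \mathsf{pop}(v),$$
where $f$ is a header field and $v$ belongs to a finite nonempty set $V$. Jacobs et al. [1] axiomatize the fragment without fields. Their system consists of Kleene algebra (KA) [3], a rule for comparing normal forms, and the equations
$$\mathsf{push}(v)\,\mathsf{pop}(v)=1,\qquad \mathsf{push}(v)\,\mathsf{pop}(w)=0\quad(v\ne w). \tag{1}$$
KA is not purely equational, since it contains the induction rule $xy\le y\Rightarrow x^*y\le y$ and its mirror image. We ask how far this part of the system can be weakened.

For regular expressions the answer is known. No finite set of equations is complete [4, 5], but Krob's group identities fill the gap [6]. So does a single weak principle, *Boffa's rule* [7]:
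$$xx=x\ \Longrightarrow\ x^*=1+x.$$
One might hope that, once the regular identities and Boffa's rule are granted, the stack needs only finitely many more equations.

This already fails for a running example of [1], if we replace its single value by a word $u$, such as a multi-byte label:
$$\mathsf{push}(u)^*\,\mathsf{pop}(u)^*=\mathsf{push}(u)^*+\mathsf{pop}(u)^*. \tag{2}$$
With induction, every instance has the same short proof. Put $x=\mathsf{push}(u)$ and $\bar x=\mathsf{pop}(u)$. From $x\bar x=1$ we get $x(x^*+\bar x^*)\le x^*+\bar x^*$, and hence $x^*\bar x^*\le x^*+\bar x^*$. The reverse inequality is a regular identity. Without induction, and with at least two values, we show that no choice of axioms beats listing the instances of a given length, up to rotation of $u$, by more than a constant factor.

The difficulty is that axioms may mix program variables with stack operations. For example, $x\le\mathsf{pop}(V)^*\mathsf{push}(V)^*$ is valid in the absence of fields. Such an axiom may discard the executions of a substituted program, reorder them, or use them at other stack heights. We control this with substitutions that leave a mark deep in the stack, beneath a word that the surrounding program cannot remove.

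**Contributions.** Axioms are arbitrary valid equations in the language of StacKAT, with program variables, and all regular identities are granted.

- For $|V|\ge2$, a complete set of axioms must contain a loop for every proper irreducible sofic shift. This holds even with Boffa's rule and the normal-form rule of [1] (Section 3).
- In the same setting, for fixed $V$ and fixed fields, proving (2) for all $u\in V^n$ takes axioms of total size $\Theta(|V|^n)$ (Section 4).
- Generalizing (2) to regular prefix codes restores completeness for the push-pop fragment, given (1) and those two rules (Section 5).
- Without those two rules, no finite set of axioms is complete even for $|V|=1$. For $|V|\ge2$, none proves all valid unreachability assertions $e=0$ (Section 6).

Section 7 discusses earlier work. Proofs of the lemmas are in the appendix.

## 2 A Tour of Equational Reasoning in StacKAT

### 2.1 Programs and Runs

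Fix $V$ and a finite, possibly empty, set of fields. Let $H$ be the set of headers, that is, maps from fields to values. A packet $\langle h,s\rangle$ has a header $h\in H$ and a stack $s\in V^*$, written with its top on the left. The *height* of the stack is $|s|$.

The *actions* are the tests, assignments, pushes and pops. Each is a partial function on packets: for instance, $\mathsf{push}(v)$ sends the stack $s$ to $vs$, and $\mathsf{pop}(v)$ sends $vs$ to $s$. A program $e$ is a regular expression over actions, with language $L(e)$. A *run* of $e$ is a successful execution of a word of $L(e)$ from some packet. The relation $[\![e]\!]$ consists of the first and last packets of runs, and $e\equiv e'$ means $[\![e]\!]=[\![e']\!]$. As usual, $e\le e'$ abbreviates $e+e'=e'$.

For $w=v_1\cdots v_n$, put
$$\mathsf{push}(w)=\mathsf{push}(v_n)\cdots\mathsf{push}(v_1),\qquad \mathsf{pop}(w)=\mathsf{pop}(v_1)\cdots\mathsf{pop}(v_n).$$
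For regular $A\subseteq V^*$, let $\mathsf{push}(A)$ be a program with language $\{\mathsf{push}(w):w\in A\}$, and define $\mathsf{pop}(A)$ likewise. A *normal form* is a finite sum of programs $\mathsf{pop}(A)\,\mathsf{push}(B)$.

Two elementary facts are used throughout.

- **(F1)** If a sequence of steps never goes below height $k$, its bottom $k$ values may be replaced throughout by any word. In particular, any word may be appended to all its stacks.
- **(F2)** If a sequence of steps starts with a stack that does not end in $r$ and reaches one that does, it visits $r$ itself. If it visits $r$ and later $wr$, some part of it goes from $r$ to $wr$ without going below height $|r|$. The latter statement also holds with $r$ and $wr$ visited in the opposite order.

### 2.2 Proofs Without Induction

A *term* is a regular expression over actions and program variables. Its *size* is its number of occurrences of actions and variables. A *law* is an equation $t_1=t_2$ such that $t_1\sigma\equiv t_2\sigma$ for every substitution $\sigma$ of programs for variables. The size $\|E\|$ of a set of laws is the sum of the sizes of all their sides.

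Write $E\vdash e=e'$ for the least congruence on programs that

1. relates $e$ and $e'$ whenever $L(e)=L(e')$ (the *regular identities*);
2. contains every substitution instance of every law in $E$;
3. is closed under Boffa's rule.

Let $\mathsf{NF}$ be the set of all valid equations between normal forms. It includes $1+\mathsf{pop}(v)\mathsf{push}(v)=1$ and everything that the normal-form rule of [1, §6.2] concludes. The lower bounds of Sections 3 and 4 grant all of $\mathsf{NF}$ at no cost.

### 2.3 The Loops of a Law

The position automaton [17] of a term $t$ accepts $L(t)$ and has no $\varepsilon$-transitions. It has one state for each occurrence of an action or variable, and an initial state that no transition enters.

A *site* is a pair of a state and a header. For sites $p,q$, write $(p,s)\Rightarrow(q,s')$ if some path labelled by actions alone can be executed from $p$ with stack $s$ to $q$ with stack $s'$. Define
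$$p\uparrow^w q\iff(p,\varepsilon)\Rightarrow(q,w),\qquad p\downarrow^w q\iff(p,w)\Rightarrow(q,\varepsilon).$$
Cutting at the last, respectively first, visit to height $|w|$ gives a third fact.

- **(F3)** We have $p\uparrow^{vw}q$ iff $p\uparrow^w o\uparrow^v q$ for some $o$, and $p\downarrow^{vw}q$ iff $p\downarrow^v o\downarrow^w q$ for some $o$.

Write $v\sim w$ if ${\uparrow^v}={\uparrow^w}$ and ${\downarrow^v}={\downarrow^w}$. By (F3), this is a congruence of finite index on $V^*$.

The two *loop languages* of a site $p$ are the monoids $\{w:p\uparrow^w p\}$ and $\{w:p\downarrow^w p\}$. Let $\mathrm{Fact}(A)$ be the set of factors of words in $A$. A set $E$ of laws *displays* a language $W$ if $W=\mathrm{Fact}(\Lambda)$ for some loop language $\Lambda$ of some side of a law in $E$. For example, equation (2) displays $\mathrm{Fact}(u^*)$. A finite set of laws displays only finitely many languages.

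## 3 Loops That Every Axiomatization Must Contain

**Theorem 3.1.** *Let $K\subseteq V^+$ be nonempty and regular, and suppose that $W=\mathrm{Fact}(K^*)$ is not $V^*$. Let $E$ be any set of laws. If*
$$E\cup\mathsf{NF}\vdash\mathsf{push}(K)^*\,\mathsf{pop}(K)^*=\hat e$$
*for some normal form $\hat e$, then $E$ displays $W$.*

The hypothesis on $K$ implies $|V|\ge2$. A derivation uses finitely many laws, so we may assume that $E$ is finite. Until the theorem is proved, we fix $K$ and a finite $E$ that does not display $W$.

### 3.1 Tame Programs and Climbing

Call a program *tame* if, in each of its runs, the input and output stacks are $s$ and $ws$, in some order, with $w\in W$. Tameness depends only on $[\![e]\!]$. We mostly use it in the following form.

- **(T)** In a run of a tame program, neither end stack has a suffix $jr$ with $j\notin W$ and $r$ at least as long as the other end stack.

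Since $E$ does not display $W$, any loop of $E$ that can process enough of $K^*$ can also process a word outside $W$.

**Lemma 3.2.** *There is $u\in K^+$ with the following property. In the automaton of any side of a law in $E$, if $p\uparrow^u q$, then for every $T\ge1$ there is $j\notin W$ with $p\uparrow^{u^Tju^T}q$. The same holds for $\downarrow$.*

Fix this $u$. A program *climbs* if there is $M$ such that, for every $N$, it has a run whose input and output stacks are both $u^M$ and which passes through a stack ending in $u^N$. Climbing depends on $L(e)$, and equivalent programs may disagree on it. We will show that derivations preserve it among tame programs.

### 3.2 Decomposing Runs

A *context* $C$ is a program with one hole. A run of $C[e]$ consists of steps of $C$ and of runs of $e$, which we call *passages*.

A passage through $t\sigma$ follows an accepting path in the automaton of $t$. Each transition labelled by a variable $x$ contributes a run of $\sigma(x)$, which we term a *call*. The possibly empty stretches before, between and after the calls are the *segments* of the passage.

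**Lemma 3.3.** *Let $t$ be a side of a law in $E$, and let $C[t\sigma]$ be tame. In any run of $C[t\sigma]$:*

*(a) No segment visits $u^n$ and later $u^{n+1}$.*

*(b) No segment visits $ur$ and later $r$, unless the run has been below height $|r|$ before the second visit.*

By (a), the actions written in a law cannot do the climbing on their own. It remains to show that applying a law cannot lose the climbing done inside a call.

### 3.3 Marking a Call

Given a word $g$, a *fault* replaces a stack $ygr$ by $ygr'$ between two steps, for arbitrary $y,r,r'$. Every tame program has a word $g$ beneath which it cannot detect faults.

**Lemma 3.4.** *For every tame program $e$ there is a nonempty word $g$ such that:*

*(a) No run of $e$ visits both $r$ and $gr$, for any $r$.*

*(b) If a word of $L(e)$ can be executed from a packet with faults, then it can be executed from that packet without faults.*

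We use this by instantiating a law so that one chosen call changes a value beneath $g$. The other side of the law must reproduce the change, and tameness forces it to do so through the same call. This gives the central lemma.

**Lemma 3.5.** *Let $t_1,t_2$ be the two sides of a law in $E$, in either order. If $C[t_1\sigma]$ is tame and climbs, then $C[t_2\sigma]$ climbs.*

### 3.4 Proof of the Lower Bound

*Proof of Theorem 3.1.* Write $e\approx e'$ if $e\equiv e'$ and, for every context $C$ with $C[e]$ tame, $C[e]$ climbs iff $C[e']$ climbs. Contexts compose, so $\approx$ is a congruence. It contains the regular identities, since programs with the same language have the same runs. By Lemma 3.5 it contains the instances of $E$.

It also contains $\mathsf{NF}$. In a run of a normal form, every stack is a suffix of the first or the last stack. So if a passage through a normal form contains a stack ending in $u^N$, one of its end stacks ends in $u^N$. Replacing each passage by a run of an equivalent program with the same ends therefore preserves climbing.

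For Boffa's rule, suppose $ee\approx e$, and put $e_3=1+e+ee+eee$. Then $e_3\approx1+e$ and $e_3\equiv e^*$. Every run of $C[e_3]$ is a run of $C[e^*]$.

Conversely, choose a run of $C[e^*]$ and a moment in it. Since $ee\equiv e$, consecutive runs of $e$ can be replaced by a single one with the same ends. Keep the iteration of $e$ containing the chosen moment, if there is one, and merge all other consecutive iterations within each passage. At most three iterations remain per passage. The result is a run of $C[e_3]$ with the same ends that still visits the chosen stack. Hence $e^*\approx e_3\approx1+e$.

Thus $\approx$ contains every equation derivable from $E\cup\mathsf{NF}$. Let $e_0=\mathsf{push}(K)^*\mathsf{pop}(K)^*$. If $e_0$ takes $s$ to $s'$, then $ws=w's'$ for some $w,w'\in K^*$, so $e_0$ is tame. It climbs with $M=0$, because $u\in K^+$. No normal form climbs, since its runs attain their greatest height at an end. So $e_0\not\approx\hat e$, and the equation is not derivable. ∎

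The languages of irreducible sofic shifts are the sets of path labels of finite strongly connected graphs, with at least one edge, whose edges are labelled in $V$.

**Corollary 3.6.** *If $E\cup\mathsf{NF}$ derives every valid equation between push-pop programs, then $E$ displays the language of every irreducible sofic shift over $V$ other than the full shift. In particular, $E$ is infinite if $|V|\ge2$.*

*Proof.* Let $K$ consist of the labels of nonempty closed paths at one vertex of the graph. Then $\mathrm{Fact}(K^*)$ is the set of path labels. Every push-pop program is equivalent to a normal form [1, §6.1], so Theorem 3.1 applies. ∎

## 4 The Size of an Axiomatization

For a nonempty regular prefix code $K\subseteq V^+$, the *cancellation law* $\mathsf{Can}(K)$ is
$$\mathsf{push}(K)^*\,\mathsf{pop}(K)^*=\mathsf{push}(K)^*+\mathsf{pop}(K)^*.$$
It is valid because, for $w,w'\in K$, the equations (1) reduce $\mathsf{push}(w)\mathsf{pop}(w')$ to $1$ if $w=w'$ and to $0$ otherwise. Equation (2) is $\mathsf{Can}(u)$, the case $K=\{u\}$.

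**Theorem 4.1.** *Let $|V|\ge2$ and $n\ge1$. Let $S(n)$ be the least size of a set $E$ of laws such that $E\cup\mathsf{NF}$ derives $\mathsf{Can}(u)$ for all $u\in V^n$. Then*
$$\frac{|V|^n}{4|H|}\ \le\ S(n)\ \le\ 10\,|V|^n.$$
*The upper bound needs neither $\mathsf{NF}$ nor Boffa's rule.*

Recall that a nonempty word is *primitive* if it is not a power of a shorter word.

**Lemma 4.2.** *If $u$ is primitive and $E$ displays $\mathrm{Fact}(u^*)$, then at least $|u|$ sites with non-initial states have a loop language whose set of factors is $\mathrm{Fact}(u^*)$.*

**Lemma 4.3.** *The law $\mathsf{Can}(wv)$ follows by equational logic from $\mathsf{Can}(vw)$, the regular identities, and the equations $\mathsf{push}(a)\mathsf{pop}(a)=1$ for $a\in V$.*

*Proof of Theorem 4.1.* Put $k=|V|$. For $u\in V^n$, the words of length $n$ in $\mathrm{Fact}(u^*)$ are exactly the rotations of $u$. So this language is not $V^*$, and it determines the rotation class of $u$. By Theorem 3.1, $E$ displays it.

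There are $2|H|\,\|E\|$ ways to choose a site with non-initial state and a direction $\uparrow$ or $\downarrow$. By Lemma 4.2, each rotation class of primitive words accounts for at least $n$ of these choices. Hence $2|H|\,\|E\|$ is at least the number of primitive words of length $n$. That number is at least $k^n/2$. This is immediate for $n\le2$, and for $n\ge3$ there are fewer than $2k^{\lfloor n/2\rfloor}\le k^n/2$ imprimitive words.

For the upper bound, take the $k$ equations $\mathsf{push}(a)\mathsf{pop}(a)=1$ and one law $\mathsf{Can}(u)$, of size $4n$, per rotation class. These suffice by Lemma 4.3. By Burnside's lemma there are at most $(k^n+(n-1)k^{n/2})/n\le2k^n/n$ classes. The total size is at most $8k^n+2k$. ∎

## 5 Completeness Without Induction

We now show that the cancellation laws are all that is missing. In this section there are no header fields.

Let $L_0(e)$ be the set of words of the form $\mathsf{pop}(v)\mathsf{push}(w)$, with $v,w\in V^*$, obtainable from $L(e)$ by repeatedly deleting factors $\mathsf{push}(a)\mathsf{pop}(a)$. For a normal form, $L_0$ and $L$ coincide. We use two results of [1, §6.1]:

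- $L_0(e)=L_0(e')$ iff $e=e'$ is provable in KA from (1).
- Every program has a normal form with the same $L_0$.

Let $E_{\mathrm{can}}$ consist of (1) and all the cancellation laws.

**Lemma 5.1.** *For regular $A,B\subseteq V^*$ there are regular $P,Q\subseteq V^*$ with $E_{\mathrm{can}}\vdash\mathsf{push}(A)\,\mathsf{pop}(B)=\mathsf{push}(P)+\mathsf{pop}(Q)$.*

**Theorem 5.2.** *For push-pop programs $e$ and $e'$:*

*(a) $E_{\mathrm{can}}\vdash e=e'$ iff $L_0(e)=L_0(e')$.*

*(b) $E_{\mathrm{can}}\cup\mathsf{NF}\vdash e=e'$ iff $e\equiv e'$.*

*Proof.* The laws of $E_{\mathrm{can}}$ hold for $L_0$, and the regular identities and Boffa's rule hold in every Kleene algebra. This gives soundness.

For completeness in both parts, it suffices to derive from $E_{\mathrm{can}}$ that each program equals a normal form. We use structural induction. Constants, actions and sums are immediate. Products follow from distributivity and Lemma 5.1.

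For $e^*$, choose a normal form $\hat e$ with $L_0(\hat e)=L_0(e^*)$. By the cases already treated, $\hat e\hat e$ and $1+e+\hat e$ derivably equal normal forms. By soundness, these have the same $L_0$ as $\hat e$, and hence the same language. So $\hat e\hat e=\hat e$ and $1+e+\hat e=\hat e$ are derivable. Boffa's rule now gives
$$e^*\le(1+e+\hat e)^*=\hat e^*=1+\hat e=\hat e.$$

For the reverse inequality, take an automaton for $e^*$. For each pair of states $p,q$ joined by a word that cancels to $\varepsilon$, fix one such word $w_{pq}$ and add a transition labelled by a fresh variable $x_{pq}$. Let $t$ be a term for the resulting automaton.

Substituting $w_{pq}$ for each $x_{pq}$ in $t$ gives a program with language $L(e^*)$. Substituting $1$ gives a program $e_1$ whose language contains $L_0(e^*)=L(\hat e)$. Since (1) derives $w_{pq}=1$, we obtain $\hat e\le e_1=e^*$. ∎

## 6 Reachability Queries and a Single Value

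For ordinary regular expressions, every valid equation $e=0$ follows from the semiring laws. With a stack, even these equations need infinitely many axioms. The argument here also covers $|V|=1$, but it does not handle Boffa's rule. Write $\vdash_0$ for derivability without that rule.

**Theorem 6.1.** *For every finite set $E$ of laws and every $a\in V$, there is $m\ge2$ such that $E\nvdash_0\mathsf{Can}(a^m)$. Moreover, for every $b\in V\setminus\{a\}$, the valid equation*
$$\mathsf{push}(b)\,\mathsf{push}(a^m)^*\,\mathsf{push}(a)\,\mathsf{pop}(a^m)^*\,\mathsf{pop}(b)=0 \tag{3}$$
*is not $\vdash_0$-derivable from $E$.*

Choose $D\ge1$ such that $a^D\sim a^{2D}$ in the automaton of every side of a law in $E$. For $N\ge D$, let $\simeq_N$ be the congruence on $V^*$ generated by $a^N=a^{N+D}$. Define $[\![e]\!]_N$ like $[\![e]\!]$, but allow the stack to be replaced by a $\simeq_N$-equivalent one at any moment. These relations decrease as $N$ grows.

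**Lemma 6.2.** *If $t_1,t_2$ are the two sides of a law in $E$, in either order, then $[\![t_1\sigma]\!]_{2(N+D)}\subseteq[\![t_2\sigma]\!]_N$ for all $\sigma$ and all $N\ge D$.*

*Proof of Theorem 6.1.* Write $e\preceq e'$ if for every $N\ge D$ there is $N'\ge N$ with $[\![e]\!]_{N'}\subseteq[\![e']\!]_N$. This is a preorder, and replacing passages shows that contexts preserve it. It contains both directions of the regular identities and, by Lemma 6.2, of the instances of $E$. So $E\vdash_0e=e'$ implies $e\preceq e'$.

Take $m=D+1$. For every $N'$ and all large $n$, we have $a^{mn+1}b\simeq_{N'}a^{m(n+1)}b$. Thus the left side of (3) is nonempty at every level $N'$, whereas $[\![0]\!]_N$ is empty.

Similarly $a^{mn}\simeq_{N'}a^{mn+D}$, so at every level the left side of $\mathsf{Can}(a^m)$ takes $\varepsilon$ to $a^D$. At level $D+1$ the right side does not, because $\varepsilon$ and $a^D$ are alone in their classes and $m$ does not divide $D$. ∎

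## 7 Related Work

**StacKAT and polycyclic Kleene algebra.** The closest work is that of Jacobs et al. [1], from which we take the normal forms, the model $L_0$, and equation (2) for one value. Hopkins and Leiß [13] prove related normal form theorems for $*$-continuous algebras satisfying (1). Both works have induction available. We know of no earlier lower bound on the axioms needed without it.

**Regular identities.** Redko [4] and Conway [5] showed that the regular identities have no finite basis. Krob [6] proved the group identities complete. Ésik [8] showed that the Conway identities and a family of automaton identities axiomatize iteration categories exactly when every finite simple group divides the monoid of some member.

Corollary 3.6 is a necessary condition of a similar kind. It does not follow from these results, since all regular identities are granted. It also applies to codes such as $\{a^nb\}$, whose stars are aperiodic languages. The use of a modulus beyond the reach of the axioms in Section 6 follows the spirit of [4, 5].

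**The strength of induction.** Foster and Struth [9] compare the algebras of Boffa, Conway, Kozen and Salomaa. Mulder, Pous and Wagemaker [12] note that some reductions for KA with hypotheses [11] depend on which axiomatization of KA is chosen. Our results show that, for $|V|\ge2$, the systems of Boffa and Kozen derive different closed equations from (1), and that no finite set of StacKAT laws closes the gap.

**Proof techniques.** Finding a syntactic property preserved by all derivations from given axioms is a standard method in process algebra; see Moller [16]. The relations $\uparrow,\downarrow$ and the added transitions in Theorem 5.2 come from saturation, which goes back to Benois [14] and is also used in [1, 15]. The choice of $g$ in Lemma 3.4 is the usual minimal-ideal argument for finite monoids.

## 8 Future Work

Our bounds concern the operators of StacKAT itself. Residuals make induction equational [10], and it would be interesting to know whether monotone operators such as converse or intersection can help. We have not determined whether Theorem 6.1 survives Boffa's rule, or whether the equations $e=0$ alone require axioms of exponential size. It also remains to characterize which subfamilies of the cancellation laws are complete.

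## A Proofs

A *rewrite* $[h,v\to h',w]$ is the program that tests for the header $h$, pops $v$, pushes $w$, and sets the header to $h'$. It relates exactly the packets $\langle h,vr\rangle$ and $\langle h',wr\rangle$, for $r\in V^*$.

### Proof of Lemma 3.2

If a loop language $\Lambda$ of $E$ is contained in $W$, then $\mathrm{Fact}(\Lambda)\subsetneq W$, because $E$ does not display $W$. So some word of $K^*$ is not in $\mathrm{Fact}(\Lambda)$. Choose one such word for each such $\Lambda$, and let $u_0\in K^+$ have them all as factors. Then every loop language containing a positive power of $u_0$ contains a word outside $W$.

Let $k\ge1$ bound the number of sites of each automaton, and put $u=u_0^k$. If $p\uparrow^uq$, use (F3) to split this into $k$ pieces labelled $u_0$. Some site repeats, so it has a loop $u_0^i$ with $i\ge1$, and therefore a loop $j_0\notin W$. Insert the loop $u_0^{ikT}j_0u_0^{ikT}$ there. The resulting label is $u^Tju^T$ for a word $j$ containing $j_0$, so $j\notin W$. The same argument applies to $\downarrow$. ∎

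### Proof of Lemma 3.3

(a) Otherwise, by (F2), the segment goes from $(p,u^n)$ to $(q,u^{n+1})$ for some sites with $p\uparrow^uq$. Let $T$ exceed both $n$ and the length of the input stack. By Lemma 3.2 we can go instead to $(q,u^Tju^{T+n})$. This stack is $u^{n+1}r$, where $r$ ends in $ju^{T+n}$. Finish the run with $r$ appended. The output violates (T).

(b) Otherwise the segment goes from $(p,ur)$ to $(q,r)$ with $p\downarrow^uq$, and the run has not touched $r$ before. Let $T$ exceed the length of the output stack, and take $j$ from Lemma 3.2. By (F1), we may replace $r$ by $u^{T-1}ju^Tr$ in the run up to $(p,ur)$. We then go from $(p,u^Tju^Tr)$ to $(q,r)$ and finish as before. The input violates (T). ∎

### Proof of Lemma 3.4

Let $\mathcal M=V^*/{\sim}$ be the finite monoid of the automaton of $e$. Choose a nonempty $g$ for which $[g]\mathcal M$ has the fewest elements. For every word $w$ we have $[gw]\mathcal M\subseteq[g]\mathcal M$, so the two sets are equal. Hence
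$$\text{for every } w \text{ there is } w' \text{ with } gww'\sim g. \tag{4}$$
Fix $j\notin W$.

(a) Suppose a run with input stack $s$ visits $r$ and later $gr$. By (F2) it goes from $(p,r)$ to $(q,gr)$ with $p\uparrow^gq$. By (4) with $w=rjs$, it can go instead to $(q,gr\cdot jsw'r)$. Finishing with $jsw'r$ appended violates (T).

Suppose instead that a run with output stack $s$ visits $gr$ and later $r$. It goes from $(p,gr)$ to $(q,r)$ with $p\downarrow^gq$. Apply (4) with $w=rjs$, and append $jsw'r$ to the run up to $(p,gr)$. The new stack at $p$ is $gww'r$, from which we can reach $(q,r)$ and finish as before. This again violates (T).

(b) We use induction on the number of faults, for all words and packets at once. Let the last fault replace $ygr$ by $ygr'$. If the height afterwards never drops below $|r'|$, then by (F1) we may omit this fault and apply the induction hypothesis.

Otherwise, after the fault, the execution reaches some $(p,gr')$ without touching $gr'$, and then some $(q,r')$ with $p\downarrow^gq$. We show that this is impossible.

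By (4), choose $w'$ with $grw'\sim g$. Append $w'r'$ to all stacks before the last fault, and omit that fault. The execution now reaches $(p,grw'r')$. From there go to $(q,r')$, using $p\downarrow^{grw'}q$, and finish as before.

This executes some word of $L(e)$ with fewer faults, so by induction that word has a fault-free run. One factor of the word takes the stack $g$ to $\varepsilon$. Its unmatched pops spell $g$ and it has no unmatched pushes, so it removes $g$ from the top whenever it is executed. The fault-free run therefore contradicts (a). ∎

### Proof of Lemma 3.5

Put $e_i=C[t_i\sigma]$. Since $e_1\equiv e_2$, both are tame. Let $M$ witness that $e_1$ climbs, and fix $N\ge M$. We construct a run of $e_2$ from $u^{M+1}$ to $u^{M+1}$ through a stack ending in $u^{N+1}$.

**Locating a high stack.** Take a run $\rho$ of $e_1$ from $u^M$ to $u^M$ through a stack ending in $u^{N+1}$. By (F2), some part of $\rho$ goes from $u^N$ to $u^{N+1}$ through stacks that all end in $u^N$. By Lemma 3.3(a), this part is not contained in one segment. So a stack ending in $u^N$ occurs either outside the interiors of all passages, or in a call, possibly at one of its ends.

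In the first case, replace every passage by a run of $t_2\sigma$ with the same ends, and append $u$. This is the required run.

In the second case, call the passage concerned *special*. Say it goes from $\langle h,y\rangle$ to $\langle h',y'\rangle$. Let its $i$th call be a run of $\sigma(x_i)$ from $\langle h_i,v_i\rangle$ to $\langle h_i',w_i\rangle$, and let call number $m$ contain a stack ending in $u^N$.

**A new substitution.** Take $g$ from Lemma 3.4 for $e_2$, and fix $j\notin W$. Put $d=gj\,c^{|gj|}$, where $c$ is a value different from the first letter of $g$.

Two distinct occurrences of $d$ in a word cannot overlap. Indeed, an overlap gives $d$ a period smaller than $|d|$. Shifting the first position by a suitable multiple of that period lands in the second half of $d$, which forces the first letter to be $c$.

Put $z=ud$ and fix values $a\ne b$. Let $\tau(x)$ be the sum of the rewrites
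$$[h_i,v_iz\to h_i',w_iz]\qquad\text{for all } i \text{ with } x_i=x,$$
together with, when $x=x_m$, the *marked* rewrite
$$[h_m,v_mza\to h_m',w_mzb].$$
Follow the special passage, using the marked rewrite for call $m$. This shows that $t_1\tau$ takes $\langle h,yza\rangle$ to $\langle h',y'zb\rangle$. Since $t_1=t_2$ is a law, $t_2\tau$ has a run with the same ends.

**Returning to $\sigma$.** In this run of $t_2\tau$, replace each application of a rewrite to a stack $v_izr$ by call $i$ with $zr$ appended. If the rewrite is marked, follow the call by changing the first letter of $r$ from $a$ to $b$. This change lies beneath an occurrence of $g$, so it is a fault. We obtain an execution, with faults, of a word of $L(t_2\sigma)$.

In $\rho$, replace every other passage by a run of $t_2\sigma$ with the same ends. Append $za$ to everything before the special passage and $zb$ to everything after it. Put the execution just constructed in place of the special passage.

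The result $\rho'$ executes a word of $L(e_2)$, with faults, from $u^Mza$ to $u^Mzb$. These stacks are distinct and of equal length, and $e_2$ is tame. So $\rho'$ contains a fault, which means that **the marked rewrite is used**. By Lemma 3.4(b), the same word has a fault-free run $\rho''$ from the same packet.

**The calls stay in place.** We claim that throughout $\rho'$:

1. the height exceeds $|da|$;
2. whenever a rewrite is applied to a stack $v_izr$, we have $|r|=1$.

Consider a first violation. Up to that moment, faults have changed only the bottom value, and no step has touched the bottom $|da|$ values. So $\rho'$ and $\rho''$ have had the same stacks except for the bottom value, and those of $\rho''$ have all ended in $da$.

Suppose 1 fails. Outside the special passage, and during its calls so far, the height is at least $|za|$. So the failure occurs in a segment of the special passage. In $\rho''$ this segment starts with a stack ending in $za=uda$. It therefore visits $uda$ and later $da$, and the run has not yet been below height $|da|$. This contradicts Lemma 3.3(b).

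Suppose 2 fails. Then the stack contains an occurrence of $d$ other than the one just above the bottom value. The two cannot overlap, so the second lies wholly above the first. Hence the current stack of $\rho''$ ends in $gr_0$, where $r_0=js\,da$ for some word $s$. The input stack $u^{M+1}da$ does not end in $r_0$, because $j$ is not a factor of $u^{M+1}$. By (F2), $\rho''$ visits both $r_0$ and $gr_0$, contradicting Lemma 3.4(a). This proves the claim.

Consequently $\rho''$ goes from $u^{M+1}da$ to $u^{M+1}da$ without touching $da$. Because the marked rewrite is used, $\rho''$ contains call $m$ with $uda$ appended. Deleting $da$ by (F1) gives a run of $e_2$ from $u^{M+1}$ to $u^{M+1}$ through a stack ending in $u^{N+1}$. ∎

### Proof of Lemma 4.2

Let $\Lambda$ be a loop language with $\mathrm{Fact}(\Lambda)=\mathrm{Fact}(u^*)$. If $w\in\Lambda$ is nonempty, then all powers of $w$ are factors of $u^\omega$. So $w^\omega$ is a shift of $u^\omega$. Since $u$ is primitive, $|w|\ge|u|$.

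Use (F3) to split such a loop into single letters, through sites $p_0,p_1,\dots,p_{|w|}=p_0$. In the direction under consideration, every loop at one of these sites is a factor of a loop at any other. So all their loop languages have the factors $\mathrm{Fact}(u^*)$, and none contains a nonempty word shorter than $u$. Thus $p_0,\dots,p_{|u|-1}$ are distinct. Each is entered by a transition, so none has the initial state. ∎

### Proof of Lemma 4.3

Put $x=\mathsf{push}(v)$, $y=\mathsf{push}(w)$, $\bar x=\mathsf{pop}(v)$ and $\bar y=\mathsf{pop}(w)$. Then $x\bar x=y\bar y=1$ is derivable, and
$$\begin{aligned}
(xy)^*(\bar y\bar x)^*&=\bigl(1+x(yx)^*y\bigr)\bigl(1+\bar y(\bar x\bar y)^*\bar x\bigr)\\
&=(xy)^*+(\bar y\bar x)^*+x(yx)^*(\bar x\bar y)^*\bar x.
\end{aligned}$$
By $\mathsf{Can}(vw)$, the last summand equals
$$x(yx)^*\bar x+x(\bar x\bar y)^*\bar x=(xy)^*x\bar x+x\bar x(\bar y\bar x)^*=(xy)^*+(\bar y\bar x)^*.$$
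This gives $\mathsf{Can}(wv)$. ∎

### Proof of Lemma 5.1

Write $w^{-1}A=\{s:ws\in A\}$. Let $\nu(A,B)$ be the number of distinct pairs $(w^{-1}A,w^{-1}B)$ with both components nonempty. It is finite, and we use induction on it. If $A$ or $B$ is empty, the product is $0$.

Otherwise, let $K$ be the set of nonempty words $w$ with $(w^{-1}A,w^{-1}B)=(A,B)$ that have no shorter nonempty prefix with this property. It is a regular prefix code, possibly empty. Put $A'=A\setminus KV^*$ and $B'=B\setminus KV^*$. Then $A=K^*A'$ and $B=K^*B'$. Using $\mathsf{Can}(K)$, or a regular identity if $K$ is empty, we derive
$$\begin{aligned}
\mathsf{push}(A)\,\mathsf{pop}(B)&=\mathsf{push}(A')\,\mathsf{push}(K)^*\,\mathsf{pop}(K)^*\,\mathsf{pop}(B')\\
&=\mathsf{push}(A)\,\mathsf{pop}(B')+\mathsf{push}(A')\,\mathsf{pop}(B).
\end{aligned}$$
The two summands are symmetric, so consider the first. Unfolding one action on each side and applying (1) turns it into
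$$[\varepsilon\in A]\,\mathsf{pop}(B')+[\varepsilon\in B']\,\mathsf{push}(A)+\sum_{a\in V}\mathsf{push}(a^{-1}A)\,\mathsf{pop}(a^{-1}B'),$$
where a bracket is $1$ if its condition holds and $0$ otherwise.

It remains to check that $\nu(a^{-1}A,a^{-1}B')<\nu(A,B)$. A pair counted on the left is $(w^{-1}A,w^{-1}B')$ for a nonempty $w$ with no prefix in $K$. The pair $(w^{-1}A,w^{-1}B)$ is then counted on the right and differs from $(A,B)$. It also determines $w^{-1}B'$, which consists of the words of $w^{-1}B$ having no prefix that takes this pair to $(A,B)$. Since $(A,B)$ is itself counted on the right, the inequality is strict. ∎

### Proof of Lemma 6.2

Put $N'=2(N+D)$. In the automaton of $t_1$, fix $(p,s)$ and let
$$X=\{(q,s'):(p,s_0)\Rightarrow(q,s')\text{ for some }s_0\simeq_Ns\}.$$
This set contains $(p,s)$ and is closed under action steps. We claim that it is also closed under $\simeq_{N'}$.

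Let $(q,s')\in X$, with witness $s_0$. Cutting the execution at its least height gives $s_0=vr$, $s'=wr$ and $p\downarrow^vo\uparrow^wq$. An elementary $\simeq_{N'}$-replacement inserts or deletes $a^D$ in a block of at least $N'$ letters $a$ in $s'$. At least $N+D$ letters of this block lie in $w$, or at least $N+D$ lie in $r$, and we can make the change there. A change in $w$ leaves $\uparrow^w$ unchanged, since $a^D\sim a^{2D}$ and $N\ge D$. A change in $r$ keeps $s_0$ in its $\simeq_N$-class. This proves the claim.

Now take an execution of $t_1\sigma$ at level $N'$. By the claim, each segment can be replaced by an exact one with the same sites, the same final stack, and a $\simeq_N$-equivalent initial stack. The packets $\langle h_i,v_i\rangle$ and $\langle h_i',w_i\rangle$ that now precede and follow call $i$ are related by $[\![\sigma(x_i)]\!]_N$.

Let $\tau(x)$ be the sum of the rewrites $[h_i,v_i\to h_i',w_i]$ with $x_i=x$. Then $t_1\tau$ has an exact run to the original output from an input that is $\simeq_N$-equivalent to the original one. Since $t_1=t_2$ is a law, so does $t_2\tau$. Finally, $\simeq_N$ is a congruence, so $[\![\tau(x)]\!]\subseteq[\![\sigma(x)]\!]_N$ for every $x$. The original input-output pair therefore belongs to $[\![t_2\sigma]\!]_N$. ∎
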